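# Shrinking projections of infinite length for tangential split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Ping, Zhao and Cho proposed a shrinking projection scheme for split equilibrium and split feasibility problems. In a Hilbert space its iterates have finite quadratic variation whenever the cuts retain a solution. We show that the exponent 2 cannot be lowered, even for semialgebraic problems in $\mathbb R^3$.

Let $C$ be a plane that $A^{-1}(Q)$ touches nondegenerately at one point, to order $\beta>3/2$. Assume that the truncation in the scheme is inactive and that the controls stay away from 1. Then the iterates have finite $p$-variation for every $p>2-2/\beta$. At $p=2-2/\beta$, the sum of the $p$th powers of the steps diverges in two situations. For any prescribed controls, it diverges on suitable members of an explicit family with suitable starting points. For independent random controls satisfying a non-concentration condition, it diverges almost surely from every starting point off the principal axes, also in higher dimensions. In particular, the iterates can travel an infinite distance when $C$ is a plane, $Q$ is a ball and $A$ is diagonal.

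**Keywords:** Split feasibility problem, shrinking projection method, finite length, $p$-variation.

**2020 MSC:** 47J25, 47H09, 90C25.

## 1. Introduction and preliminaries

We write $|\cdot|$ for the norm of a real Hilbert space and $P_D$ for the metric projection onto a closed convex set $D$. Given closed convex sets $C,Q$ and a bounded linear operator $A$, the split feasibility problem [6] asks for
$$x^*\in C\quad\text{with}\quad Ax^*\in Q. \tag{1.1}$$

In 2017, Guo, Ping, Zhao and Cho [8] gave two adjoint-free schemes for split equilibrium problems in Banach spaces. The first builds on the shrinking projection method of Takahashi, Takeuchi and Kubota [11]. For (1.1) in Hilbert spaces it reads as follows [8, Theorem 5.1]:
$$\begin{cases}
x_1=u\in C,\quad Av\in Q,\\
U_n=\{x:|x-v|\le n,\ Ax\in Q\},\\
y_n=\alpha_nx_n+(1-\alpha_n)P_CP_{U_n}x_n,\\
C_n=\{z\in C:|z-y_n|\le|z-x_n|\},\\
D_n=C_1\cap\dots\cap C_n,\quad x_{n+1}=P_{D_n}u.
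\end{cases}\tag{1.2}$$
The second [8, Theorem 5.2] omits the cuts $C_n$:
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)P_CP_{U_n}x_n. \tag{1.3}$$
They assert strong convergence for (1.2) and weak convergence for (1.3).

We ask how far strong convergence of (1.2) can be strengthened. For $p>0$, put
$$\operatorname{Var}_p=\sup_{n_1<n_2<\cdots}\sum_i|x_{n_{i+1}}-x_{n_i}|^p .$$
Thus $\operatorname{Var}_1$ is the length of the trajectory. With $D_0=C$, the projection inequality gives
$$\langle z-x_k,x_k-u\rangle\ge0,\qquad |z-x_k|^2\le|z-u|^2-|x_k-u|^2\qquad(z\in D_{k-1}). \tag{1.4}$$
Hence $\operatorname{Var}_2\le|x^*-u|^2$ whenever $x^*$ belongs to every $D_n$. This telescoping argument is standard; see [2].

Related methods do much better. In Euclidean spaces, convergent proximal sequences for convex functions and convergent alternating projections have finite length [4, 7]. So do bounded sequences of many descent methods with semialgebraic data [1]. Sums of powers of the steps of relaxed projections are studied in [3].

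The closest negative result that we know is due to Bolte and Pauwels [5]. Extending an example of Torralba, they construct a smooth convex function on the plane whose Tikhonov path has infinite length. That path also consists of projections of one point onto nested convex sets. Such an example cannot be semialgebraic, because bounded semialgebraic arcs have finite length. The tendency of cutting-plane methods to oscillate is also well known [9, Chapter XV]. We know of no earlier semialgebraic example of infinite length for shrinking projections.

In this paper we study a hyperplane $C$ that touches $A^{-1}(Q)$ to order $\beta>3/2$, under conditions (T1)–(T3) below. Put
$$p_\beta=2-\frac2\beta .$$
In $\mathbb R^3$ we prove that $\operatorname{Var}_p<\infty$ for all $p>p_\beta$ (Theorem 3.1). We then prove that $\sum|x_{n+1}-x_n|^{p_\beta}=\infty$ in two settings. Theorem 4.1 treats any prescribed controls, with suitable starting points in an explicit family of problems. Theorem 4.2 treats independent, non-concentrated random controls and every starting point off the principal axes. Ordinary tangency, $\beta=2$, is therefore the order at which finite length is lost.

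The cause is an instability. At distance $\rho$ from the solution, a run of steps much shorter than $\rho^\beta$ near the Tikhonov path leaves only the newest cut active. The iteration then magnifies sideways errors by about $1/\rho$ per step, and this brings back steps of size $\rho^\beta$.

## 2. Preliminaries

Let $d\ge2$. Identify $C=\mathbb R^d\times\{0\}\subset\mathbb R^{d+1}$ with $\mathbb R^d$, and put $K=A^{-1}(Q)$. We assume from now on:

**(T1)** $K\cap C=\{0\}$, and $K$ lies in the closed unit ball about $v$.

**(T2)** Near the origin, $K$ coincides with $\{(\xi,t):t\ge h(\xi)^{\beta/2}\}$. Here $\beta>3/2$, $h$ is $C^2$, $h(0)=0$, $\nabla h(0)=0$, and $B=\nabla^2h(0)$ is positive definite.

**(T3)** $u\ne0$ and $0\le\alpha_n\le\bar\alpha<1$.

For $\beta=2$, condition (T2) describes any $C^2$ convex body that rests on $C$ with positive Gauss curvature at the contact point. By (T1), $U_n=K$ for all $n$. Some condition like (T3) is needed, although [8, Theorem 5.1] states none, since $\alpha_n\equiv1$ gives a constant sequence. We do not use the convergence theorems of [8].

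The notation $X\lesssim Y$ means $X\le cY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Constants, $o(1)$ terms and the meaning of "large $n$" may depend on $K$ and $\bar\alpha$. In this section they are uniform over the controls and over $u$ in a compact subset of $\mathbb R^d\setminus\{0\}$. We write $\pi_w$ for the orthogonal projection onto $w^\perp$.

On $C$ define
$$f(x)=\tfrac12\operatorname{dist}(x,K)^2,\qquad \nu(x)=-\frac{\nabla f(x)}{|\nabla f(x)|}\quad(x\neq0).$$
The function $f$ is convex, and $\nabla f=I-P_CP_K$ is firmly nonexpansive on $C$. With $\lambda_n=1-\alpha_n$, the cuts are
$$C_n=\{z:\langle z-x_n,\nu_n\rangle\ge c_n\},\qquad \nu_n=\nu(x_n),\quad c_n=\tfrac12\lambda_n|\nabla f(x_n)|. \tag{2.1}$$

**Lemma 2.1.**

1. *On bounded subsets of $\mathbb R^d\setminus\{0\}$,*
$$|\nabla f(x)|\asymp|x|^{2\beta-1},\qquad \langle-x,\nu(x)\rangle\gtrsim|x|,\qquad \langle-x,\nu(x)\rangle\ge|\nabla f(x)|.$$
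2. *Near $0$, $f$ is $C^2$ and $\langle\nabla f(x)-\nabla f(y),x-y\rangle\gtrsim|x|^{2\beta-2}|x-y|^2$.*
3. *As $x\to0$,*
$$\nu(x)=-\frac{Bx}{|Bx|}+o(1),\qquad D\nu(x)=-\frac{\pi_{\nu(x)}B+o(1)}{|Bx|}.$$
*In particular, $|\nu(x)-\nu(y)|\lesssim|x-y|/|x|$ for small $x\ne0$ and all $y\ne0$.*

*Proof.* Put $\psi=h^\beta/2$. For small $x$, the point $\xi=P_CP_Kx$ locally minimizes $\frac12|x-\xi|^2+\psi(\xi)$. Hence $x=\xi+\nabla\psi(\xi)$ and $\nabla f(x)=\nabla\psi(\xi)$. All eigenvalues of
$$\nabla^2\psi=\tfrac\beta2h^{\beta-1}\nabla^2h+\tfrac\beta2(\beta-1)h^{\beta-2}\,\nabla h\otimes\nabla h$$
are comparable to $|\xi|^{2\beta-2}$. So $D\xi=(I+\nabla^2\psi)^{-1}=I+o(1)$, and the eigenvalues of $\nabla^2f=I-D\xi$ are comparable to $|x|^{2\beta-2}$.

On the quarter of $[x,y]$ next to the endpoint of larger norm, the norm is at least $|x|/2$. Integrating the Hessian along $[x,y]$ proves (2).

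The first two estimates in (1) follow near $0$. Elsewhere they follow from compactness and $\langle x,\nabla f(x)\rangle\ge f(x)>0$. The third is firm nonexpansiveness.

The formulas in (3) follow from $\nu(x)=-\nabla h(\xi)/|\nabla h(\xi)|$. The last estimate follows from the mean value inequality if $|x-y|\le|x|/2$, and is trivial otherwise. □

Put $R=|u|$, $r(x)=|x-u|$ and $e(x)=(x-u)/r(x)$. Let $\varphi(x)$ be the angle from $e(x)$ to $\nu(x)$, taken with its sign when $d=2$. By Lemma 2.1(3), for nonzero $x,y$ near $0$,
$$|\varphi(x)-\varphi(y)|\lesssim|x-y|/|x|, \tag{2.2}$$
with signed angles compared modulo $2\pi$. Write $r_n,e_n,\varphi_n$ for the values at $x_n$, and set
$$\Delta_n=x_{n+1}-x_n,\qquad \rho_n=R-r_n,\qquad s_n=\rho_n^\beta,\qquad \sigma_n=\rho_n^{\beta-1}.$$
The sequence $\rho_n$ is nonincreasing, $\rho_n\le|x_n|$, and $s_n^{p_\beta}=\sigma_n^2$. Finally, put
$$G_\lambda(x)=u+\Big(\langle x-u,\nu(x)\rangle+\tfrac12\lambda|\nabla f(x)|\Big)\nu(x).$$
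Then $G_{\lambda_n}(x_n)$ is the projection of $u$ onto the hyperplane $\partial C_n$. We call step $n$ *free* if $x_{n+1}=G_{\lambda_n}(x_n)$.

**Lemma 2.2.** *For every $n$ we have $\rho_n>0$, $0\in\operatorname{int}D_n$ and $\langle\Delta_n,\nu_n\rangle=c_n$. Moreover,*
$$\rho_{n+1}\ge\rho_n/2,\qquad \rho_n-\rho_{n+1}\lesssim\rho_n|x_n|^{2\beta-2},\qquad |x_n|^2\lesssim\rho_n\lesssim n^{-1/(4\beta-2)}, \tag{2.3}$$
$$|\Delta_n|\lesssim|\varphi_n|+c_n\qquad(n\ge2). \tag{2.4}$$

*Proof.* We have $\rho_1=R$. Suppose that $\rho_n>0$ and $0\in\operatorname{int}D_{n-1}$. Put $t=c_n/\langle-x_n,\nu_n\rangle$. Lemma 2.1(1) gives $t\le1/2$ and $t\lesssim|x_n|^{2\beta-2}$. Hence $0\in\operatorname{int}C_n$, and $q=(1-t)x_n$ lies in $D_{n-1}\cap\partial C_n$. Therefore
$$r_{n+1}\le r(q)\le(1-t)r_n+tR.$$
This completes the induction and proves the first two estimates in (2.3).

If $x_{n+1}$ were interior to $C_n$, it would minimize $r$ on $D_{n-1}$ and so equal $x_n\notin C_n$. Thus $\langle\Delta_n,\nu_n\rangle=c_n$.

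By (1.4), $\sum c_n^2\le\sum|\Delta_n|^2\le R^2$ and $|x_n|^2\le2R\rho_n$. Since $c_n\gtrsim\rho_n^{2\beta-1}$, the rest of (2.3) follows.

Write $g=G_{\lambda_n}(x_n)$. Pythagoras' theorem gives $|x_{n+1}-g|\le|q-g|$. Also $|q-x_n|\lesssim c_n$ and $|g-x_n|\le c_n+R|\varphi_n|$. This proves (2.4). □

The next lemma locates the cuts that are active or violated at a given point.

**Lemma 2.3.** *Let $x\ne0$ be sufficiently small. Suppose that $r_i\le r(x)$ and $\langle x-x_i,\nu_i\rangle\le c_i$. With $\ell=|x|^\beta+|x||\varphi(x)|$, we have*
$$|x-x_i|\lesssim\ell,\qquad r(x)-r_i\lesssim\ell^2/|x|.$$

*Proof.* First,
$$|x|\ge\langle-x,\nu_i\rangle\ge\langle-x_i,\nu_i\rangle-c_i\ge\tfrac12\langle-x_i,\nu_i\rangle\gtrsim|x_i|,$$
so $x_i$ is small too. Put $w=x-x_i$. Then $\langle w,e(x)\rangle\ge r(x)-r_i\ge0$, and hence $\langle w,\nu(x)\rangle\ge-|\varphi(x)||w|$. By Lemma 2.1,
$$\begin{aligned}|x|^{2\beta-2}|w|^2&\lesssim|\nabla f(x_i)|\langle w,\nu_i\rangle-|\nabla f(x)|\langle w,\nu(x)\rangle\\&\lesssim|x|^{4\beta-2}+|x|^{2\beta-1}|\varphi(x)||w|.\end{aligned}$$
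Thus $|w|\lesssim\ell$. Finally,
$$r(x)-r_i\le\langle w,e(x)\rangle\le c_i+|w|\big(|\varphi(x)|+|\nu(x)-\nu_i|\big)\lesssim\ell^2/|x|.\qquad□$$

**Lemma 2.4.** *There is a constant $L_0$ such that every large $n$ admits $k\le n$ with*
$$|\varphi_k|\le L_0\sigma_k,\qquad \rho_k-\rho_n\lesssim s_n\sigma_n.$$
*Moreover, $\varphi_n\to0$, $\nu_n\to-u/R$, and for large $n$,*
$$|x_n|\asymp\rho_n,\qquad c_n\asymp s_n\sigma_n,\qquad \rho_n-\rho_{n+1}\lesssim s_n\sigma_n=\rho_n\sigma_n^2,\qquad \sigma_n^2\gtrsim1/n. \tag{2.5}$$

*Proof.* Let $z$ minimize $f$ on the ball $\{r\le r_n\}$. This ball does not contain $0$, so $r(z)=r_n$ and $\nu(z)=e(z)$. Consequently,
$$\rho_n\le|z|\lesssim\langle-z,e(z)\rangle=\langle-u,e(z)\rangle-r_n\le\rho_n.$$

If $z=x_n$, take $k=n$. Otherwise $z\notin D_{n-1}$, by uniqueness of the nearest point. Then $z$ violates some cut $k<n$, and Lemma 2.3 applies. In both cases
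$$|z-x_k|\lesssim s_n,\qquad r_n-r_k\lesssim s_n\sigma_n.$$
By (2.2), $|\varphi_k|\lesssim\sigma_n\le\sigma_k$.

By (1.4), $|x_n-x_k|^2\lesssim s_n\sigma_n$. Since $\beta>3/2$, we obtain $|x_n-z|\lesssim\rho_n^{\beta-1/2}=o(\rho_n)$. Hence $|x_n|\asymp\rho_n$ and $\varphi_n\to0$. As $e_n\to-u/R$, also $\nu_n\to-u/R$.

The next two estimates in (2.5) follow from Lemma 2.1(1) and (2.3). They imply $\sigma_{n+1}^{-2}-\sigma_n^{-2}\lesssim1$, which gives the last one. □

In particular, $\rho_{n+1}/\rho_n\to1$. For a free step with $n$ large,
$$e_{n+1}=\nu_n,\qquad r_{n+1}=r_n\cos\varphi_n+c_n. \tag{2.6}$$

**Lemma 2.5.** *Let $L\ge1$ and let $n$ be large.*

1. *Suppose that $|\varphi_{n+1}|\le L\sigma_n$ and step $n$ is not free. Then $|\Delta_n|\gtrsim s_n/L$, and some $i<n$ satisfies*
$$r_{n+1}-r_i\lesssim L^2s_n\sigma_n,\qquad s_n^2\lesssim|\Delta_n||x_n-x_i|.$$
2. *There is $\eta_L>0$ such that step $n$ is free whenever $|\varphi_n|\le L\sigma_n$ and $|\Delta_n|\le\eta_Ls_n$.*

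*Proof.* If no earlier cut is active at $x_{n+1}$, then $x_{n+1}$ minimizes $r$ on $\partial C_n$ and the step is free. So in (1), some cut $i<n$ is active at $x_{n+1}$. Lemma 2.3 gives the bound on $r_{n+1}-r_i$, and also $|x_{n+1}-x_i|\lesssim Ls_n$.

Since $x_n\in C_i$, we have $\langle\Delta_n,\nu_i\rangle\le0$. Hence
$$s_n\sigma_n\lesssim c_n\le\langle\Delta_n,\nu_n-\nu_i\rangle\lesssim|\Delta_n||x_n-x_i|/\rho_n.$$
This is the second displayed bound. It implies $s_n^2\lesssim|\Delta_n|(Ls_n+|\Delta_n|)$, so $|\Delta_n|\gtrsim s_n/L$.

In (2), take $\eta_L\le1$. Then (2.2) gives $|\varphi_{n+1}|\lesssim L\sigma_n$, and the claim follows from (1) when $\eta_L$ is small. □

**Lemma 2.6.** *Put $\kappa_n=R\rho_n/|Bx_n|$, so that $\kappa_n\asymp1$. For fixed $M$, uniformly for $|x-x_n|\le Ms_n$ and $0<\lambda\le1$,*
$$R\rho_nD\nu(x)=-\kappa_n\pi_uB+o(1),\qquad \rho_nDG_\lambda(x)=-\kappa_n\pi_uB+o(1).$$

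*Proof.* The first formula follows from Lemmas 2.1(3) and 2.4, since $s_n=o(\rho_n)$.

Write $G_\lambda=u+H\nu$, where $H(x)=\langle x-u,\nu(x)\rangle+\frac12\lambda|\nabla f(x)|=R+o(1)$. Since $D\nu^{\mathsf T}\nu=0$ and $e-\nu=o(1)$,
$$\nabla H=r\,D\nu^{\mathsf T}(e-\nu)+O(1)=o(1/\rho_n).$$
Now use $DG_\lambda=H\,D\nu+\nu\otimes\nabla H$. □

**Lemma 2.7.** *If $d=2$, then $|\varphi_n||\varphi_{n+1}-\varphi_n|\lesssim\sigma_n^2$ for large $n$.*

*Proof.* By (1.4) and (2.5),
$$0\le\langle\Delta_n,e_n\rangle\le r_{n+1}-r_n\lesssim s_n\sigma_n,\qquad \langle\Delta_n,\nu_n\rangle=c_n\lesssim s_n\sigma_n.$$
The planar unit vectors $e_n$ and $\nu_n$ make the small angle $\varphi_n$. Hence $|\varphi_n||\Delta_n|\lesssim s_n\sigma_n$. Apply (2.2). □

## 3. Finite variation theorems

**Theorem 3.1.** *Assume (T1)–(T3) with $d=2$. Then the sequence (1.2) has $\operatorname{Var}_p<\infty$ for every $p>p_\beta$. Moreover,*
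$$\sum_{n\le N}|\Delta_n|^{p_\beta}\lesssim\log^2(N+1).$$

*Proof.* We may assume $p\le2$. For large $j$, put $\rho=2^{-j}$, $s=\rho^\beta$ and $\sigma=\rho^{\beta-1}$. Consider the interval of indices
$$S_j=\{n:\rho/2<\rho_n\le\rho\}.$$

First we count these indices. Let $\theta_n$ be the signed angle from $-u$ to $e_n$, so $|\theta_n|\lesssim\rho$ on $S_j$. Put $b_k=r_k\sin\varphi_k$. For $k<n$ in $S_j$, the inclusion $x_n\in C_k$ and concavity of the cosine near $0$ give
$$\begin{aligned}c_k&\le r_n\cos(\theta_n-\theta_k-\varphi_k)-r_k\cos\varphi_k\\&\le(r_n-r_k)+b_k(\theta_n-\theta_k).\end{aligned}\tag{3.1}$$
If $|b_k|\le\sigma^3$, the last term is $o(s\sigma)$, so $r_n-r_k\gtrsim s\sigma$. There are therefore $O(\rho/(s\sigma))=O(\sigma^{-2})$ such indices $k$.

Divide the remaining indices into $O(j)$ classes. In each class $b_k$ has a fixed sign and $b<|b_k|\le2b$ for some $b\le1$. For successive members $k<n$ of one class, (3.1) gives
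$$\frac{c_k}{2b}\le\frac{r_n-r_k}{b}\pm(\theta_n-\theta_k),$$
with a fixed sign. The right side telescopes, with total $O(\rho/b)$. So each class has $O(\sigma^{-2})$ members, and
$$\#S_j\lesssim j\sigma^{-2}. \tag{3.2}$$

Next we bound the quadratic variation of the angles. Put $\delta_n=\varphi_{n+1}-\varphi_n$. Lemma 2.7 and (3.2) give $\sum_{S_j}|\varphi_n\delta_n|\lesssim j$. The identity $\delta_n^2=\varphi_{n+1}^2-\varphi_n^2-2\varphi_n\delta_n$ then gives $\sum_{S_j}\delta_n^2\lesssim j$. The function $\chi(t)=t|t|$ satisfies
$$|\chi(\varphi_{n+1})-\chi(\varphi_n)|\le2|\varphi_n\delta_n|+\delta_n^2,\qquad (t-t')^2\le2|\chi(t)-\chi(t')|.$$
Hence every increasing sequence $(n_i)$ in $S_j$ satisfies
$$\sum_i|\varphi_{n_{i+1}}-\varphi_{n_i}|^2\lesssim j. \tag{3.3}$$

We now pass from angles to iterates. By Lemmas 2.1(3) and 2.4, the direction of $x_n$ tends to that of $B^{-1}u$. So for $k,n\in S_j$, we have $|x|\asymp\rho$ and $\nu(x)=-u/R+o(1)$ along the whole segment $[x_k,x_n]$. Put $w=x_n-x_k$. Integrating $D\nu$ and $\nabla r$ along the segment gives
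$$|\pi_uBw|\lesssim\rho|\nu_n-\nu_k|+o(|w|),\qquad |\langle w,u\rangle|\lesssim|r_n-r_k|+o(|w|).$$
Also $|\nu_n-\nu_k|\le|\varphi_n-\varphi_k|+O(|w|)$. The linear map $w\mapsto(\pi_uBw,\langle w,u\rangle)$ is injective because $B$ is positive definite. Therefore
$$|x_n-x_k|\lesssim\rho|\varphi_n-\varphi_k|+|r_n-r_k|.$$

By (3.3) and monotonicity of $r_n$, we obtain $\sum_i|x_{n_{i+1}}-x_{n_i}|^2\lesssim j\rho^2$. Hölder's inequality and (3.2) now give, for $0<p\le2$,
$$\sum_i|x_{n_{i+1}}-x_{n_i}|^p\lesssim(j\sigma^{-2})^{1-p/2}(j\rho^2)^{p/2}=j\,2^{-j\beta(p-p_\beta)}. \tag{3.4}$$

An arbitrary subsequence has at most one increment leaving each $S_j$, and that increment is $O(2^{-j})$. Summing (3.4) over $j$ proves the first assertion. By (2.5), the first $N$ indices lie in sets $S_j$ with $j\lesssim\log(N+1)$. Taking $p=p_\beta$ proves the second. □

**Corollary 3.2.** *Under (T1)–(T3) with $d=2$, the trajectory has finite length if $3/2<\beta<2$. If $\beta=2$, its first $N$ steps have total length $O(\log^2N)$.*

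## 4. Infinite variation theorems

For $\beta>3/2$ and $a\ge3$, consider the following problem in $\mathbb R^3$:
$$\begin{gathered}C=\mathbb R^2\times\{0\},\qquad A=\operatorname{diag}(3,a,3),\qquad v=0,\\ Q=\{(y,t)\in\mathbb R^2\times\mathbb R:|y|^\beta+(t-1)^2\le1\}.\end{gathered}\tag{4.1}$$
Condition (T1) holds because $Q$ meets the plane $t=0$ only at $0$ and lies in the ball of radius $\sqrt5$.

Superscripts will denote coordinates. Put $m(\xi)=|(3\xi^{(1)},a\xi^{(2)})|$. The lower boundary of $K$ is the graph of
$$g=\tfrac13\big(1-\sqrt{1-m^\beta}\big)\qquad(m\le1).$$
Thus (T2) holds with $h=m^2\big(3+3\sqrt{1-m^\beta}\big)^{-2/\beta}$, and $B$ is a positive multiple of $\operatorname{diag}(9,a^2)$.

**Theorem 4.1.** *Fix $\beta>3/2$, $R_0>0$ and any sequence $(\alpha_n)\subset[0,\bar\alpha]$ with $\bar\alpha<1$. For all but finitely many $a\ge3$, there are numbers $t$ arbitrarily close to $0$ with the following property. For problem (4.1), the sequence (1.2) started at $u=(R_0,t,0)$ satisfies*
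$$\sum_{n\le N}|\Delta_n|^{p_\beta}\gtrsim\log N\qquad\text{for all large }N.$$

*Proof.* We use nested covering intervals, a standard device of one-dimensional dynamics [10].

Fix any $t_0>0$ and let $|t|\le t_0$. All cuts contain $0$ in their interior, so induction shows that each $x_n$ depends continuously on $t$. For large $n$, put
$$\omega_n(t)=\varphi_n/s_n.$$
This function is continuous, and it is odd by reflection symmetry.

**Step 1. The effect of one step.** Suppose that step $n$ is free and $|\omega_n|$ is at most a fixed constant. Let $\tau$ be the vector $-u/R$ rotated by $\pi/2$. By (2.5) and (2.6),
$$\Delta_n=r_{n+1}\nu_n-r_ne_n=R\varphi_n\tau+o(s_n).$$
The number $\varphi_{n+1}$ is the angle from $\nu_n$ to $\nu_{n+1}$. Lemma 2.6 therefore gives
$$\varphi_{n+1}/\sigma_n=-\mu_n\omega_n+o(1),\qquad \mu_n=\kappa_n\langle B\tau,\tau\rangle\ge\mu>0. \tag{4.2}$$
Here $\mu$ does not depend on the bound for $|\omega_n|$.

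By Lemma 2.7, there is $\Lambda_0\ge1$ such that, for any step with $n$ large,
$$\varphi_n\ge\Lambda_0\sigma_n\quad\Longrightarrow\quad\varphi_{n+1}\ge\sigma_n. \tag{4.3}$$
Set $\Lambda=\max\{1,2\Lambda_0/\mu\}$.

**Step 2. Two criteria for a free step.** There are an integer $M$ and $\eta\in(0,1]$ such that, for large $n$, step $n$ is free in each of these cases:

- (a) $|\omega_n|\le\eta$;
- (b) $|\omega_n|\le\Lambda$, and $|\omega_i|\le\eta$ for $n-M\le i<n$.

In case (a), (2.4) gives $|\Delta_n|\lesssim\eta s_n$ for large $n$. So Lemma 2.5(2) applies if $\eta$ is small. By (2.6), such a step also satisfies $r_{n+1}-r_n\gtrsim s_n\sigma_n$.

In case (b), we have $|\Delta_n|\lesssim\Lambda s_n$ and $|\varphi_{n+1}|\lesssim\Lambda\sigma_n$. Suppose that the step is not free, and take $i$ from Lemma 2.5(1). Then
$$r_n-r_i\lesssim\Lambda^2s_n\sigma_n,\qquad r_n-r_{n-M}\gtrsim Ms_n\sigma_n.$$
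Choose $M$ so large that these bounds force $i>n-M$. Then $|x_n-x_i|\lesssim M\eta s_n$, and the same lemma gives $s_n^2\lesssim\Lambda M\eta s_n^2$. This is impossible for small $\eta$.

Fix $M$ and $\eta$. Let $n_0$ be large enough for all the estimates used in Steps 1–3.

**Step 3. Repeating a long step.** Call a compact interval $I\subset[-t_0,t_0]$ *$n$-full* if $\omega_n(I)\supset[-\Lambda,\Lambda]$. Since $\sigma_n/s_{n+1}\to\infty$, case (a) and (4.2) show that, for $n\ge n_0$,
$$\omega_n=\pm\eta\quad\Longrightarrow\quad\mp\omega_{n+1}\ge\Lambda. \tag{4.4}$$
If $\omega_n(I)\supset[-\eta,\eta]$, some compact subinterval of $I$ has image exactly $[-\eta,\eta]$. By (4.4), that subinterval is $(n+1)$-full.

Let $I$ be $n$-full with $n\ge n_0$, and put $k=n+M$. Repeating this selection $M$ times gives a $k$-full interval $I'\subset I$ on which $|\omega_i|\le\eta$ for $n\le i<k$.

Choose $t_\pm\in I'$ with $\omega_k(t_\pm)=\mp\Lambda$. By (b) and (4.2),
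$$\varphi_{k+1}\ge\Lambda_0\sigma_{k+1}\ \text{ at }t_+,\qquad \varphi_{k+1}<0\ \text{ at }t_-.$$
Between $t_-$ and $t_+$, let $t'$ be the point nearest to $t_+$ at which $\omega_{k+1}=\eta$. Then $\omega_{k+1}\ge\eta$ between $t'$ and $t_+$. By (4.4) and (4.3),
$$\omega_{k+2}(t')\le-\Lambda,\qquad \omega_{k+2}(t_+)\ge\Lambda.$$
Choose a compact interval $I''$ between $t'$ and $t_+$ with $\omega_{k+2}(I'')=[-\Lambda,\Lambda]$.

On $I''$ we have $|\Delta_{k+1}|\gtrsim s_{k+1}$. Indeed, if step $k+1$ is free, then
$$|\Delta_{k+1}|\gtrsim|e_{k+2}-e_{k+1}|\gtrsim\varphi_{k+1}\ge\eta s_{k+1}.$$
If it is not free, Lemma 2.5(1) applies with $L=1$, because $|\varphi_{k+2}|\le\Lambda s_{k+2}\le\sigma_{k+1}$.

The interval $I''$ is $(n+M+2)$-full, so the construction can be repeated indefinitely. At a common point of the nested intervals, $|\Delta_i|\gtrsim s_i$ along an arithmetic progression. Since $s_i^{p_\beta}=\sigma_i^2\gtrsim1/i$, the asserted bound follows. It remains to find one full interval.

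**Step 4. The first full interval.** Suppose that $|\omega_n(t)|\ge\eta$ for some $n\ge n_0$ and $|t|\le t_0$. Then oddness and (4.4) give a full interval.

Suppose instead that this never happens. We show that $a$ then belongs to a finite set independent of $t_0$. By (a), all steps $n\ge n_0$ are free.

At $t=0$ we have $x_n=(\rho_n,0)$, and the cuts are $z^{(1)}\le\rho_{n+1}$. Only the newest cut is active. By continuity, the first $n_0$ steps remain free for small $|t|$. Thus, on a fixed neighborhood of $t=0$,
$$x_{n+1}=G_{\lambda_n}(x_n)\qquad\text{for every }n. \tag{4.5}$$

For problem (4.1), the point $\xi=P_CP_Kx$ satisfies $m(\xi)<1$, because $g$ has infinite slope where $m=1$. Hence $x=\xi+\nabla(g^2/2)(\xi)$. The function $g^2/2$ is convex and $C^2$ on $\{m<1\}$, so $\xi$ is a $C^1$ function of $x$. For $x\ne0$ there is $\gamma>0$ with
$$x^{(1)}=(1+9\gamma)\xi^{(1)},\qquad x^{(2)}=(1+a^2\gamma)\xi^{(2)}.$$
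Put $\varepsilon=9/a^2\in(0,1]$. For $x^{(1)}>0$, it follows that
$$\frac{\nu^{(2)}(x)}{\nu^{(1)}(x)}=\frac{x^{(2)}}{\varepsilon\xi^{(1)}+x^{(1)}-\xi^{(1)}}. \tag{4.6}$$

By (4.5), each $x_n$ is $C^1$ in $t$. By symmetry, its derivative at $0$ has the form $\dot x_n(0)=(0,w_n)$. Let $\xi_n\in(0,\rho_n)$ be the first coordinate of $P_CP_Kx_n$ at $t=0$. Differentiating (4.5) and using (4.6) gives
$$w_1=1,\qquad w_n=\ell_n(\varepsilon)(1-w_{n+1}),\qquad \ell_n(\varepsilon)=\frac{\varepsilon\xi_n+\rho_n-\xi_n}{r_{n+1}}. \tag{4.7}$$
Here $\xi_n,\rho_n,r_{n+1}$ are evaluated at $t=0$, where they do not depend on $a$.

The functions $\ell_n$ tend to $0$ uniformly on compact subsets of $\mathbb C$. Hence
$$Y(\varepsilon)=\sum_{j\ge1}(-1)^{j-1}\ell_1(\varepsilon)\cdots\ell_j(\varepsilon)$$
is entire. It vanishes at the root of $\ell_1$, so $Y(\varepsilon)=1$ has only finitely many solutions in $[0,1]$. If $(w_n)$ is bounded, iterating (4.7) gives $Y(\varepsilon)=1$. It therefore suffices to rule out unbounded $(w_n)$.

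The derivative of $G_\lambda(x)$ with respect to $u$ is $\pi_{\nu(x)}$. So (4.5) and Lemma 2.6 give, uniformly for small $|t|$,
$$\rho_n\dot x_{n+1}=\big(-\kappa_n\pi_uB+o(1)\big)\dot x_n+O(\rho_n).$$
Also $\pi_uBz=(0,B_{22}z^{(2)})+O(|t||z|)$. Put
$$\Gamma=\{z:|z^{(2)}|\ge1,\ |z^{(1)}|\le|z^{(2)}|\}.$$
For small $|t|$ and large $n$, it follows that
$$\dot x_n\in\Gamma\quad\Longrightarrow\quad\dot x_{n+1}\in\Gamma\ \text{ and }\ |\dot x_{n+1}^{(2)}|\ge2|\dot x_n^{(2)}|.$$

If $(w_n)$ is unbounded, then $\dot x_n(0)$ is interior to $\Gamma$ for some large $n$. Consequently $|\dot x_j^{(2)}|\to\infty$ uniformly on a fixed interval about $0$. By the mean value theorem, this contradicts the uniform boundedness of the iterates. □

The next theorem shows that, with random controls, divergence is typical. It holds in every dimension $d\ge2$ and needs no symmetry.

**Theorem 4.2.** *Assume (T1)–(T3), and let $u$ not be an eigenvector of $B$. Let the $\alpha_n$ be independent random variables. Suppose that there are $\delta>0$ and $b\ge0$ such that*
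$$\mathbb P(\alpha_n\in I)\le1-\delta\qquad\text{for every interval }I\text{ of length }\delta n^{-b}. \tag{4.8}$$
*Then $\sum_n|\Delta_n|^{p_\beta}=\infty$ almost surely.*

*Proof.* Fix an integer $J>\beta+b(4\beta-2)$. By (2.3),
$$\rho_k^{J-\beta}=o(k^{-b}). \tag{4.9}$$
Constants in this proof may depend on $u$ and $J$, but not on the controls.

Call $k$ *central* if $|\varphi_k|\le L_0\sigma_k$. This property depends only on $\alpha_1,\dots,\alpha_{k-1}$. Call a central index $k$ *calm* if
$$|\Delta_j|\le\eta s_k\qquad(k\le j<k+J).$$
If $\eta$ is small and $k$ is large, (2.2) gives $|\varphi_j|\le2(L_0+1)\sigma_j$ for these $j$. By Lemma 2.5(2), we can fix $\eta>0$ so that all these $J$ steps are free whenever $k$ is large and calm.

We first bound the probability of being calm. Fix all controls except $\lambda_k$. Suppose that $k$ is calm for two values $\lambda,\lambda'$, with trajectories $x_j,x_j'$. Then
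$$x_{k+1}-x_{k+1}'=\tfrac12(\lambda-\lambda')|\nabla f(x_k)|\nu_k.$$
Both trajectories stay in the ball of radius $J\eta s_k$ about $x_k$ until time $k+J$. Applying Lemma 2.6 on this ball $J-1$ times gives
$$x_{k+J}-x_{k+J}'=\rho_k^{1-J}\big((-\kappa_k\pi_uB)^{J-1}+o(1)\big)(x_{k+1}-x_{k+1}').$$

By hypothesis $\pi_uBu\ne0$, and $\pi_uB$ is positive definite on $u^\perp$. Hence $(\pi_uB)^{J-1}u\ne0$. Since $\nu_k\to-u/R$, we obtain
$$\rho_k^{1-J}|\lambda-\lambda'|s_k\sigma_k\lesssim|x_{k+J}-x_{k+J}'|\lesssim s_k.$$
Thus $|\lambda-\lambda'|\lesssim\rho_k^{J-\beta}$. By (4.8), (4.9) and independence, there is a deterministic $n_0$ such that every central $k\ge n_0$ satisfies
$$\mathbb P(k\text{ is not calm}\mid\alpha_1,\dots,\alpha_{k-1})\ge\delta. \tag{4.10}$$

Next we show that central indices occur often enough. Lemma 2.4 shows that there are infinitely many. Let $k_1$ be the first one at or after $n_0$, and let $k_{i+1}$ be the first one at or after $k_i+J$.

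Apply Lemma 2.4 with $n=k_{i+1}-1$. The central index it supplies is less than $k_i+J$. Together with (2.5), this gives
$$\rho_{k_i}-\rho_{k_{i+1}}\lesssim\rho_{k_i}\sigma_{k_i}^2.$$
Since $\rho_{k_i}$ is positive and tends to $0$, we conclude that $\sum_i\sigma_{k_i}^2=\infty$.

Put $X_i=\sigma_{k_i}^2$ if $k_i$ is not calm, and $X_i=0$ otherwise. We may assume $X_i\le1$. Let $\mathcal F_i$ be generated by $k_i$ and the controls preceding it. Then $X_i$ is $\mathcal F_{i+1}$-measurable, and (4.10) gives $\mathbb E(X_i\mid\mathcal F_i)\ge\delta\sigma_{k_i}^2$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the sequence
$$\exp\Big(\sum_{i\le N}\big(\tfrac\delta2\sigma_{k_i}^2-X_i\big)\Big)$$
is a nonnegative supermartingale. It is therefore almost surely bounded, which forces $\sum_iX_i=\infty$ almost surely.

Finally, the blocks $[k_i,k_i+J)$ are disjoint. The $i$th block contributes at least $\eta^{p_\beta}X_i$ to $\sum_n|\Delta_n|^{p_\beta}$. □

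*Remark 4.3.* The restriction on $u$ cannot be dropped. In (4.1), a starting point on a coordinate axis gives a monotone trajectory along that axis, of length $|u|$. When $a=3$, every trajectory is straight, so Theorem 4.1 must also allow exceptional values of $a$.

## 5. Applications

The results above determine the best general variation bound for (1.2).

**Theorem 5.1.** *Let $0<p<2$, and let $(\alpha_n)\subset[0,\bar\alpha]$ with $\bar\alpha<1$. There is a uniquely solvable problem (1.1) in $\mathbb R^3$ in which $C$ is a plane, $A$ is diagonal, and $Q$ is a compact convex set given by one polynomial inequality, with the following property. For suitable $u$ and $v$, the sequence (1.2) converges to the solution and has $\operatorname{Var}_2<\infty$, but*
$$\sum_n|x_{n+1}-x_n|^p=\infty.$$
*For $p=1$, one may take $Q$ to be a Euclidean ball.*

*Proof.* Choose an even integer $\beta$ with $p_\beta\ge p$, taking $\beta=2$ when $p=1$. Apply Theorem 4.1, Lemma 2.2 and (1.4). □

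The same sequence is generated by the shrinking projection method of [11] for the mapping $I-\nabla f$ on $\mathbb R^2$. This mapping is firmly nonexpansive and semialgebraic, and it has exactly one fixed point. So that method can also have infinite length in the plane. On the line its iterates are monotone by (1.4), and their length is finite.

The infinite length is caused by the cuts, as the next result shows.

**Theorem 5.2.** *Under (T1)–(T3), the sequence (1.3) started at $u$ has finite length.*

*Proof.* Here $x_{n+1}=x_n-\lambda_n\nabla f(x_n)$. By Lemma 2.1(1),
$$|x_n|^2-|x_{n+1}|^2\ge\lambda_n\langle x_n,\nabla f(x_n)\rangle\gtrsim|x_n||x_{n+1}-x_n|.$$
Hence $|x_{n+1}-x_n|\lesssim|x_n|-|x_{n+1}|$, and the sum telescopes. □

**Example 5.3.** Let $C=\mathbb R^2\times\{0\}$, let $Q$ be the unit ball about $(0,0,1)$, and let $A=\operatorname{diag}(3,4,3)$. Take $v=0$, $u=(1,1,0)$ and
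$$\alpha_n=\tfrac12\pm10^{-6}n^{-10},$$
with independent fair signs. Condition (4.8) holds with $\delta=10^{-6}$ and $b=10$.

The sequence (1.2) converges to $0$. By Theorem 3.1, it has finite $p$-variation for every $p>1$. By Theorem 4.2, its length is almost surely infinite. The sequence (1.3), with the same data, always has finite length.

## 6. Conclusions

When the cuts retain a solution, strong convergence of (1.2) in Hilbert space can be strengthened to finite quadratic variation. No smaller exponent holds for all semialgebraic problems in $\mathbb R^3$. Within the three-dimensional class (T1)–(T3), the bound $\operatorname{Var}_p<\infty$ holds for all problems with contact order $\beta$ exactly when $p>2-2/\beta$.

We have not treated $\beta\le3/2$, upper bounds for $d>2$, or typical starting points with exactly constant controls. At the critical exponent, the worst-case growth of the partial sums lies between $\log N$ and $\log^2N$.
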